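# The Price of Intersection: How Sparse Can a Base Selector Be in Union of Intersections?

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling is widely used to decide which features of a scientific data set deserve interpretation. Union of Intersections (UoI) keeps only features that a base selector picks on every one of $B_1$ bootstrap resamples, and any selector may be inserted. We ask how sparse that selector can be if the surviving features must remain predictive on every design. For regression with $p$ features and excess risk $\epsilon$, the number of features it must return is, up to absolute constants and for large samples,
$$\epsilon^{-1}\min\big\{(1-1/e)^{-B_1},\ (\epsilon p)^{1/e}\big\}.$$
The lower bound holds for every selector and every number of union steps. It is attained when the data contain one uniform null variable. If the intersection is relaxed to a vote, the exponent of $p$ jumps from $0$ to $1/3$ at the threshold $1-1/e$, and equals $1/e$ for thresholds from $7/8$ upward. The proofs combine a fixed-point argument with sharp distribution-free inequalities for bootstrap selection frequencies.

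## 1 Introduction

Scientific data analysis often seeks a short list of features that predicts a response and does not change when the data are perturbed. The Bolasso [1] intersects Lasso supports across bootstrap resamples, and stability selection [15, 17] keeps features that are selected often. The UoI framework of Bouchard et al. [4] intersects the supports of an arbitrary base method at several regularization strengths, then averages refitted models. Its union step is meant to compensate for features lost in the intersection.

However, correlated features can split the vote, so that none of them survives [17]. Faletto and Bien [8] proved this for the Lasso with two proxies of a latent variable, and proposed a remedy based on clusters of features. This leaves open whether the fault lies with the Lasso or with intersection itself. A better selector might break ties consistently, or hedge by returning a few extra features.

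On the other hand, topological arguments show that learners run on *independent* samples cannot always return *identical* outputs [6, 7], although a shared random seed often makes this possible [13]. Limits on the reproducibility of feature selection, measured by a stability index, are studied in [18]. UoI poses a different problem. Its supports need only share enough useful features, and its resamples overlap, so a selector can try to extract a common seed from the data.

In this paper, we determine what the best selector can achieve. A single fit needs about $1/\epsilon$ features. Each further resample multiplies this number by $e/(e-1)\approx1.58$, until it reaches order $\epsilon^{-1}(\epsilon p)^{1/e}$. To our knowledge, this is the first lower bound on the cost of bootstrap intersection that covers all base selectors.

## 2 Union of Intersections with an Arbitrary Selector

Let $(x,y)\in[-1,1]^p\times[-1,1]$ have an arbitrary distribution $P$. Define
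$$R(\beta)=\mathbb E(y-\beta^Tx)^2,\qquad R^*=\min_{\|\beta\|_1\le1}R(\beta),\qquad R(S)=\inf_{\operatorname{supp}\beta\subseteq S}R(\beta).$$
Here $R^*$ is the usual benchmark for the Lasso without design conditions [11], and $R(S)\le1$ is the risk of an ideal refit on the features in $S$. Throughout, $\rho=1-1/e\approx0.632$ is the limiting fraction of observations present in a bootstrap resample.

**The Intersection Step.** A base selector is run on $B_1$ bootstrap resamples of $n$ observations, with independent internal randomness. It returns sets $S^1,\dots,S^{B_1}$, whose intersection is $S_\cap$.

**The Union Step.** UoI takes a grid $\lambda_1,\dots,\lambda_q$ as input and obtains a support $S_j^b$ for each $\lambda_j$ and resample $b$. For any number $B_2$ of estimation resamples, its final estimate is supported in
$$\bigcup_j\bigcap_bS^b_j\ \subseteq\ \bigcap_b\bigcup_jS^b_j .$$
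A lower bound for $S_\cap$ therefore applies to the whole procedure, with $S^b=\bigcup_jS_j^b$. If the supports are nested, $S^b$ is the largest one.

## 3 Results

We describe the results here. The formal statement, Theorem 1, and all proofs are in the Appendix.

### 3.1 Methods

We use two criteria. (1) The *budget* of a selector is $\sup_P\mathbb E|S^1|$. (2) A retained set $\hat S$ is *safe* if $\mathbb E R(\hat S)\le R^*+\epsilon$ for every $P$. Returning every feature is safe and has budget $p$.

Each observation also carries *tags* $u\in[0,1]^p$, uniform and independent of $(x,y)$. One uniform null variable supplies them through its binary digits. Selectors may ignore the tags, so the lower bounds also hold without them. The upper bounds use them.

### 3.2 Model Selection by Intersection: Every Sparse Selector Can Lose the Signal

For $n\ge C\log^2p$, any selector for which $S_\cap$ is safe has budget at least a constant times
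$$\Psi=\epsilon^{-1}\min\{\rho^{-B_1},(\epsilon p)^{1/e}\}.$$
The two terms cross at $B_1\approx0.8\log(\epsilon p)$.

A small budget can cause complete failure. Suppose the budget is much smaller than both $\rho^{-B_1}$ and $p^{1/e}$. Then there is a distribution in which $y$ *equals* one of the features, yet with probability close to one the retained features are jointly independent of $y$. More data do not remove this worst case, and neither does increasing $B_2$.

The hard distribution is a fixed point at which the relevant features are those least likely to survive. This use of topology follows the approach of [6, 7].

### 3.3 Overlap between Resamples Makes the Bound Attainable

Two selectors attain $\Psi$. The first selects a feature when some observation has a small tag for it. This works if that observation appears in every resample, which has probability about $\rho^{B_1}$.

The second selects a feature when *no* observation has a large tag for it. If this holds for the full sample, it holds for every resample. An event of this kind with probability $\pi$ on the full sample has probability about $\pi^\rho$ on a resample. Taking $\pi\approx1/p$ gives the budget $p^{1-\rho}=p^{1/e}$.

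These rules are related to min-hashing [5] and to the extraction of common randomness [3]. Overlap is essential: with $B_1$ independent samples, the least budget is of order $\epsilon^{-1}(\epsilon p)^{1-1/B_1}$.

### 3.4 Fresh Unions and Voting: Phase Transitions in the Threshold

One could instead take the union of $B_2$ freshly resampled intersections. Let $\Pi_j=\Pr(j\in S^1\mid\text{data})$. Feature $j$ then survives with conditional probability $1-(1-\Pi_j^{B_1})^{B_2}$. If $B_2=\lceil t^{-B_1}\rceil$ and $B_1\to\infty$, this tends to one for $\Pi_j>t$ and to zero for $\Pi_j<t$. The limit is bootstrap stability selection, $S_t=\{j:\Pi_j\ge t\}$.

The least budget that makes $S_t$ safe has order $\epsilon^{-1}(\epsilon p)^\gamma$, with $\gamma$ as follows.

| Threshold | Exponent $\gamma$ |
|---|---|
| $0<t<\rho$ | $0$ |
| $\rho<t<3\rho^2-2\rho^3\approx0.694$ | $1/3$ |
| $7/8\le t<1$ | $1/e$ |

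### 3.5 $UoI_{CUR}$: Application to Matrix Decomposition

The obstruction also applies to column subset selection. Any finite approximation guarantee relative to the best rank-$k$ approximation requires a budget of order at least $k\min\{\rho^{-B_1},(p/k)^{1/e}\}$ columns. This covers leverage score sampling with independent draws, and every alternative to it.

## 4 Discussion

No choice of base method makes bootstrap intersection both sparse and safe on all designs. Our hard family allows arbitrarily strong correlations, so this does not conflict with consistency results under eigenvalue conditions, such as those in [1, 4]. The analysis identifies two ways to avoid the cost: vote with a threshold below $1-1/e$, or share one random seed among the resamples, as in [13].

We have not determined $\gamma$ at $t=\rho$. For $3\rho^2-2\rho^3\le t<7/8$, we only bound it between $1/3$ and $1/e$. This gap appears related to extremal problems for weighted Bernoulli sums [16]. We also leave open whether the upper bounds hold without tags, and we have not optimized the constants.

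## References

[1] F. Bach. Bolasso: model consistent Lasso estimation through the bootstrap. *ICML*, 2008.

[2] A. Beinrucker, Ü. Dogan, and G. Blanchard. Extensions of stability selection using subsamples of observations and covariates. arXiv:1407.4916.

[3] A. Bogdanov and E. Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Inform. Theory*, 2011.

[4] K. E. Bouchard et al. Union of Intersections (UoI) for interpretable data driven discovery and prediction. arXiv:1705.07585.

[5] A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[6] Z. Chase, S. Moran, and A. Yehudayoff. Replicability and stability in learning. arXiv:2304.03757.

[7] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. *NeurIPS*, 2023.

[8] G. Faletto and J. Bien. Cluster stability selection. arXiv:2201.00494.

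[9] P. Frankl. On Sperner families satisfying an additional condition. *J. Combin. Theory A*, 1976.

[10] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 2015.

[11] E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 2004.

[12] S. He, Z.-Q. Luo, J. Nie, and S. Zhang. Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. *SIAM J. Optim.*, 2008.

[13] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[14] V. Koltchinskii. Sparse recovery in convex hulls via entropy penalization. *Ann. Statist.*, 2009.

[15] N. Meinshausen and P. Bühlmann. Stability selection. *JRSS B*, 2010.

[16] A. Milojević and B. Sudakov. On the probability a weighted Bernoulli sum exceeds its mean. arXiv:2606.30287.

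[17] R. Shah and R. Samworth. Variable selection with error control: another look at stability selection. *JRSS B*, 2013.

[18] Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638.

## A Additional Material

Section A.1 gives pseudo-code for the optimal selectors. Section A.2 states and proves the theorem, and Section A.3 treats the variants mentioned above. The letters $c,C$ denote positive absolute constants that may change from line to line.

### A.1 Pseudo-code for the Selectors

Set $K=4/\epsilon$, $\kappa=\epsilon/(4\log2p)$ and $\tilde x=(x,-x)$. The first step is entropy-penalized least squares [14].

**Algorithm.** Input: one resample, with empirical mean operator $\hat{\mathbb E}$.

1. Let $\hat\nu$ minimize $\hat{\mathbb E}(y-\nu^T\tilde x)^2+\kappa\sum_i\nu_i\log\nu_i$ over the probability simplex in $\mathbb R^{2p}$.
2. Set $\hat v_j=\hat\nu_j+\hat\nu_{j+p}$, so that $\sum_j\hat v_j=1$.
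3. Return the features $j$ that satisfy the chosen rule.
   - **Void:** every observation in the resample has $u_j^n\le2K\hat v_j$.
   - **Witness$(M)$:** some observation has $u_j\le M\hat v_j/n$.
   - **Pair:** two distinct observations have $u_j\le16(2K\hat v_j)^{1/3}/n$.

We write $\nu$ and $v$ for the same quantities computed from $P$.

### A.2 Theory

**Assumptions.**

- (A1) The observations $Z_i=(x_i,y_i,u_i)$, $i\le n$, are i.i.d., as described in Sections 2 and 3.1.
- (A2) The selector is a measurable function of one resample and a seed. Seeds are independent of each other, the data and the resampling. The selector may depend on $n,p,\epsilon,B_1$ and $t$.
- (A3) $1/p\le\epsilon\le1/8$.

**Theorem 1.** *Assume (A1)–(A3), and let $B_1\ge1$.*

**(a) Lower bound.** *If $n\ge C\log^2p$, every selector for which $S_\cap$ is safe has budget at least $c\Psi$.*

**(b) Loss of all signal.** *Let $n\ge C\log^2p$ and $r\ge1$. For every selector with budget at most $r$, there is a distribution in which $y$ equals one of the features and, with probability at least*
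$$1-C\big(r\rho^{B_1}+(r/p^{1/e})^{1/\rho}\big),$$
*the features in $S_\cap$ are jointly independent of $y$.*

**(c) Upper bound.** *If $n\ge C\epsilon^{-3}\log^3p\,\log(pB_1)$, the Void rule makes $S_\cap$ safe with budget at most $C\epsilon^{-1}(\epsilon p)^{1/e}$. If also $n\ge16\rho^{-B_1}/\epsilon$, a Witness rule makes it safe with budget at most $16\rho^{-B_1}/\epsilon$.*

**(d) Voting.** *Fix $t$ in a row of the table in Section 3.4, and let $n\ge n_0(p,\epsilon,t)$. The least budget for which $S_t$ is safe lies between two positive multiples of $\epsilon^{-1}(\epsilon p)^\gamma$, with constants depending only on $t$. The lower bound with $\gamma=1/3$ holds for all $t>\rho$, and the upper bound with $\gamma=1/e$ holds for all $t<1$.*

**Comments.**

- **Consequence for $UoI_{Lasso}$.** If each of the $q$ Lasso fits returns at most $n$ features, part (b) applies with $r=qn$.
- **Earlier frequency bounds.** The bounds of [2, 15, 17] rely on disjoint subsamples. For subsamples of fraction $\rho$, the read-$k$ inequality [10] bounds the chance that a feature with selection probability $\theta$ reaches frequency $t$ by order $\theta^{t/\rho}$. Lemma 1 gives, for the bootstrap, the exponent $3/2$ for every $t>\rho$ and the exponent $1/\rho$ already at $t=7/8$. Part (d) shows that these exponents are optimal in the corresponding rows of the table.

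#### A.2.1 Proof of Theorem 1

The proof uses three lemmas, proved in the following sections. The first controls how often a rarely selected feature can survive.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be i.i.d. with any law. Let $f\in\{0,1\}$ be a function of one bootstrap resample and an independent seed, and put $\Pi=\mathbb E[f\mid Z_1,\dots,Z_n]$. Suppose $\mathbb E\Pi\le\theta$ with $0<\theta\le1$, and let $L=1+\log(1/\theta)$.*

*(i) If $0<\delta\le1$ and $n\ge C/\delta$, then $\Pr(\Pi\ge\rho+\delta)\le4(\theta/\delta)^{3/2}$.*

*(ii) If $n\ge CL^2$, then $\Pr(\Pi\ge7/8)\le C\theta^{1/\rho}$.*

*(iii) If $n\ge CL^2$, then $\mathbb E\Pi^B\le C(\rho^B\theta+\theta^{1/\rho})$ for every $B\ge1$.*

The second lemma finds the hard distribution. Form $k$ blocks of $m$ features, where $km\le p$, and set any remaining features to zero. Let $\Delta$ be the probability simplex in $\mathbb R^m$. For $w\in\Delta^k$, define $P_w$ by
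$$y=\frac1k\sum_{a=1}^k\zeta_a,\qquad x_{aj}=\zeta_a\xi_{aj},\qquad \mathbb E\xi_{aj}=\frac{w_{aj}}{\max_lw_{al}},$$
where all $\zeta_a,\xi_{aj}$ are independent signs and the $\zeta_a$ are uniform. Each block contains an exact copy of $\zeta_a$, so $R^*=0$.

Call feature $(a,j)$ *relevant* if $w_{aj}>0$. A set $S$ *misses* a block if it contains no relevant feature of that block. The signs $\zeta_a$ of the missed blocks are independent of $x_S$ and of the other $\zeta_a$. Hence
$$R(S)\ge k^{-2}\,\#\{\text{blocks missed by }S\}.\tag{1}$$

**Lemma 2.** *Suppose the selector has budget at most $km\theta/2$. Let $\hat S$ be a possibly randomized function of the data such that, for every distribution and feature $j$,*
$$\Pr(j\in S^1)\le\theta\quad\Longrightarrow\quad\Pr(j\in\hat S)\le\phi .$$
*Then, under some $P_w$, at least $k/2$ blocks are each missed by $\hat S$ with probability at least $1-m\phi$.*

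The third lemma concerns the weights of Section A.1. Call a resample *accurate* if $v_j/2\le\hat v_j\le2v_j$ for all $j$. This event does not involve the tags.

**Lemma 3.** *(i) A resample is inaccurate with probability at most $8p^2\exp(-cn\epsilon^3/\log^3p)$.*

*(ii) If $T$ contains each $j$ independently with probability $\pi_j$, where $1/\pi_j\le1+1/(Kv_j)$, then $\mathbb ER(T)\le R^*+\epsilon/2$. In particular, it suffices that $\pi_j\ge1-e^{-Kv_j}$.*

We also use two facts about the number $\ell$ of distinct indices in a resample. Its mean fraction $\rho_n=1-(1-1/n)^n$ lies in $[\rho,\rho+1/n]$. Changing one draw changes $\ell$ by at most one, so the bounded differences inequality gives
$$\mathbb Ee^{s(\ell/n-\rho_n)}\le e^{s^2/(8n)}\quad(s\in\mathbb R),\qquad \operatorname{Var}(\ell/n)\le\frac1{4n}.\tag{2}$$

**Lower bounds.** Take $k=\lfloor1/(8\epsilon)\rfloor\ge1/(16\epsilon)$ and $m=\lfloor p/k\rfloor\ge4\epsilon p$. If Lemma 2 applies with $m\phi\le1/2$, then (1) gives $\mathbb ER(\hat S)\ge1/(4k)\ge2\epsilon$. Safety therefore requires a budget greater than $km\theta/2$.

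For (a), the resamples are independent given the data, so $\Pr(j\in S_\cap)=\mathbb E\Pi_j^{B_1}$. Choose
$$\theta=\frac{c_0}m\min\{\rho^{-B_1},m^{1-\rho}\},$$
where $c_0\le1$ is a small absolute constant. Then $L\le C\log p$, and Lemma 1(iii) gives $m\phi\le C(c_0+c_0^{1/\rho})\le1/2$, with the last constant $C$ independent of $c_0$. Since $km\theta/2\ge c\Psi$, this proves (a).

For (b), we may assume $2r\le p$. Apply Lemmas 1(iii) and 2 with $k=1$, $m=p$ and $\theta=2r/p$. The single block is missed with the stated probability.

For (d), Markov's inequality gives $\phi=\theta/t$ for every $t$. Lemma 1 gives $\phi=4(\theta/(t-\rho))^{3/2}$ for $t>\rho$, and $\phi=C\theta^{1/\rho}$ for $t\ge7/8$. Take $\theta$ to be a small multiple of $m^{-1}$, $m^{-2/3}$ or $m^{-\rho}$, respectively. This yields the exponents $0$, $1/3$ and $1/e$.

**Upper bounds.** In each case we find an event $G$ that does not involve the tags and has probability at least $1-\epsilon/2$. On $G$, the retained set will contain a set $T$ that satisfies Lemma 3(ii) conditionally on everything except the tags. Since $R(S)$ is at most one and decreases with $S$, safety follows.

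Under the first sample size condition in (c), Lemma 3(i) shows that all $B_1$ resamples are accurate with probability at least $1-\epsilon/4$.

*Void rule.* Let $G$ be this event, and let
$$T=\{j:\max_{i\le n}u_{ij}^n\le Kv_j\}.$$
The maxima are independent uniform variables, so $\pi_j=\min\{1,Kv_j\}$. Every accurate resample selects all of $T$.

Conditionally on everything except the tags, feature $j$ is selected with probability at most $(2K\hat v_j)^{\ell/n}$. If $2K<p$, concavity and (2) give
$$\mathbb E|S^1|\le p\,\mathbb E(2K/p)^{\ell/n}\le p(2K/p)^\rho e^{\log^2p/(8n)}\le C\epsilon^{-1}(\epsilon p)^{1/e}.$$
If $2K\ge p$, the last bound follows from $|S^1|\le p$.

*Witness rule.* A union bound shows that the budget is at most $M$. Take $M=4K\rho^{-B_1}$, and let $N$ count the observations present in every resample. Then $\mathbb EN\ge n\rho^{B_1}$. The presence indicators are pairwise negatively correlated, because $(1-2/n)^n\le(1-1/n)^{2n}$. Hence $\operatorname{Var}N\le\mathbb EN$, and Chebyshev's inequality gives $N\ge n\rho^{B_1}/2$ with probability at least $1-\epsilon/4$.

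Let $G$ require this bound and the accuracy of all resamples. Let $T$ contain $j$ when one of these $N$ observations has $u_{ij}\le Mv_j/(2n)$. On $G$ we have $T\subseteq S_\cap$ and
$$\pi_j\ge1-e^{-NMv_j/(2n)}\ge1-e^{-Kv_j}.$$
This proves (c).

*Voting.* Fix a small $\delta>0$ depending on $t$. Let $G$ be the event that, given the data, a resample is inaccurate with probability at most $\delta$. Lemma 3(i) and Markov's inequality give $\Pr(G)\ge1-\epsilon/2$ for large $n$, uniformly in $P$.

For any $t<1$, use the Void rule and its set $T$ above. On $G$, each $j\in T$ has $\Pi_j\ge1-\delta\ge t$.

For $t<\rho$, use Witness$(2K)$. Let $T$ contain $j$ when some observation has $u_{ij}\le Kv_j/n$. Then $\pi_j\ge1-e^{-Kv_j}$, and on $G$ each $j\in T$ has $\Pi_j\ge\rho_n-\delta\ge t$.

For $t<3\rho^2-2\rho^3$, use the Pair rule. A union bound over pairs and concavity bound its budget by
$$128\,\mathbb E\sum_j(2K\hat v_j)^{2/3}\le CK^{2/3}p^{1/3}.$$
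Put $s=(Kv_j)^{1/3}$, and let $T$ contain $j$ when at least three observations have $u_{ij}\le16s/n$. Splitting the sample into three parts of size at least $n/4$ gives $\pi_j\ge(1-e^{-4s})^3$. Since $e^{4s}-1\ge\max\{4s,8s^2,10s^3\}$,
$$\frac1{\pi_j}\le\Big(1+\frac1{e^{4s}-1}\Big)^3\le1+s^{-3}\Big(\frac3{10}+\frac3{32}+\frac1{64}\Big)\le1+\frac1{Kv_j}.$$
A resample contains at least two of three given observations with probability tending to $3\rho^2-2\rho^3$. For small $\delta$ and large $n$, it follows that $T\subseteq S_t$ on $G$. This proves (d). ∎

#### A.2.2 Proof of Lemma 1

**Part (i).** We use a counting form of the cyclic argument for three-wise intersecting families [9].

Write the resampled indices as $(\tau(a_1),\dots,\tau(a_n))$. Here $a$ records the pattern of ties, using the labels $1,\dots,\ell$, and $\tau$ is an independent uniform permutation of $[n]$. Let $\omega$ consist of $a$ and the seed. Then
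$$f=f_\omega(Z_{\tau(1)},\dots,Z_{\tau(\ell)}).$$
Put $\Pi_\omega=\mathbb E_\tau f$ and $\theta_\omega=\mathbb E_Z\Pi_\omega$. Thus $\Pi=\mathbb E_\omega\Pi_\omega$ and $\mathbb E_\omega\theta_\omega\le\theta$.

Fix $\omega$ with $n/2<\ell\le2n/3$, and let $h=n-\ell$, so that $2h<n\le3h$. For $s\in\mathbb Z_n$, define
$$F_s=f_\omega(Z_{\tau(s+1)},\dots,Z_{\tau(s+\ell)}),\qquad A=\{s:F_s=1\}.$$
Then $\mathbb E_\tau|A|/n=\Pi_\omega$.

Call three points of $\mathbb Z_n$ *spread* if their three cyclic gaps are at most $h$. The variable $F_s$ omits the positions $s-h+1,\dots,s$. For a spread triple, every position is therefore omitted by at least one of the three variables. Divide the observations into three groups, one omitted by each variable. Two applications of Cauchy–Schwarz (the Loomis–Whitney inequality) give
$$\mathbb E[F_{s_1}F_{s_2}F_{s_3}]\le\theta_\omega^{3/2}.\tag{3}$$

For $s\in\mathbb Z_n$ and $1\le i\le h$, the following triple is spread:
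$$J(s,i)=\begin{cases}s+\{i,\ i+h,\ i+2h\},&i\le n-2h,\\ s+\{0,\ i,\ i+h\},&i>n-2h.\end{cases}$$
Suppose $s\in A$ and $J(s,i)\not\subseteq A$. Then $s+d\notin A$ for some $d\in\{1,\dots,n\}$ with $d\equiv i\pmod h$. Different values of $i$ give different points outside $A$. So at least $h-(n-|A|)=|A|-\ell$ of the triples $J(s,i)$ lie in $A$.

Summing over $s\in A$, at least $\ell(|A|-\ell)_+$ of the $nh$ pairs $(s,i)$ satisfy $J(s,i)\subseteq A$. By (3), Jensen's inequality and $h\le\ell$,
$$\mathbb E_Z(\Pi_\omega-\ell/n)_+\le\mathbb E\frac{(|A|-\ell)_+}n\le\theta_\omega^{3/2}.\tag{4}$$

Now call $\omega$ *regular* if $n/2<\ell\le2n/3$ and $\theta_\omega\le4\theta/\delta$. By (2) and Markov's inequality, $\omega$ is irregular with probability at most $\delta/4+C/n$. Define
$$H=\mathbb E_\omega\big[\mathbf 1_{\rm regular}(\Pi_\omega-\ell/n)_+\big].$$
Then $\Pi-\rho_n\le H+\delta/4+C/n$, and (4) gives $\mathbb EH\le\theta(4\theta/\delta)^{1/2}$. For $n\ge C/\delta$, the event $\Pi\ge\rho+\delta$ implies $H\ge\delta/2$. Markov's inequality proves (i).

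**Part (ii).** Let $\mathcal E=\{\Pi\ge7/8\}$, and assume $\alpha=\Pr(\mathcal E)>0$. Put $g_i=\Pr(\mathcal E\mid Z_1,\dots,Z_i)$ and $q_i=g_i/g_{i-1}$, with $q_i=1$ when $g_{i-1}=0$. Given the earlier coordinates, $q_i$ is a probability density for $Z_i$ relative to its original law. Almost surely on $\mathcal E$, the numbers $d_i=\log q_i$ are finite and sum to $\log(1/\alpha)$.

Fix $I\subseteq[n]$. The product $\prod_{i\notin I}q_i$ is the density of the law that generates the coordinates in order, using $q_i$ for $i\notin I$ and the original law for $i\in I$. Under this law, $(Z_i)_{i\in I}$ still has its original distribution. Hence every nonnegative function $F$ of these coordinates satisfies
$$\mathbb EF=\mathbb E\Big[F\prod_{i\notin I}q_i\Big]\ge\mathbb E\big[Fe^{-d(I)}\mid\mathcal E\big],\qquad d(I)=\sum_{i\in I}d_i.$$
Take $I$ to be the set of resampled indices, and average over the resampling and the seed:
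$$\theta\ge\mathbb E\big[fe^{-d(I)}\mid\mathcal E\big].\tag{5}$$

Fix data in $\mathcal E$. We claim that, for $n\ge C$,
$$\Pr_I\Big(d(I)\le(\rho+10/\sqrt n)\log(1/\alpha)\Big)\ge0.14.\tag{6}$$
By (2), $|\ell/n-\rho|\le10/\sqrt n$ with probability at least $1-1/324$. Condition on such an $\ell$, so that $I$ is a uniform $\ell$-subset. Let $\bar d_i$ be $d_i$ minus the average of the $d_i$, and put
$$W=\sum_{i\in I}\bar d_i=d(I)-\frac\ell n\log(1/\alpha).$$
Write $s_j=\sum_i\bar d_i^{\,j}$ and $p_j=\binom\ell j/\binom nj$. Expanding and using $s_1=0$ gives $\mathbb EW=0$ and
$$\mathbb EW^2=(p_1-p_2)s_2,\qquad \mathbb EW^4=(p_1-7p_2+12p_3-6p_4)s_4+3(p_2-2p_3+p_4)s_2^2.$$
As $n\to\infty$, the three coefficients converge, uniformly over these $\ell$, to
$$\rho(1-\rho),\qquad\rho(1-\rho)\big(1-6\rho(1-\rho)\big)<0,\qquad3\rho^2(1-\rho)^2.$$
Thus $\mathbb EW^4\le3.1(\mathbb EW^2)^2$ for $n\ge C$.

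We apply the fourth moment method, as in [12]. For $b>0$, the polynomial
$$-z(z-b)^2(z+2b)=-z^4+3b^2z^2-2b^3z$$
is nonpositive for $z\ge0$, and its maximum is $(9+6\sqrt3)b^4/4<5b^4$. If $W\not\equiv0$, take $b^2=2\mathbb EW^4/(3\mathbb EW^2)$ and take expectations to obtain
$$\Pr(W\le0)\ge\frac{9(\mathbb EW^2)^2}{20\,\mathbb EW^4}\ge0.145.$$
The bound $\Pr(W\le0)\ge0.145$ is trivial if $W\equiv0$. This proves (6).

For data in $\mathcal E$, we have $f=0$ with probability at most $1/8$. So $f=1$ and the event in (6) occur together with probability at least $0.015$. By (5),
$$\theta\ge0.015\,\alpha^{\rho+10/\sqrt n}.$$
Since $n\ge L^2$, this gives $\alpha\le C\theta^{1/\rho}$.

**Part (iii).** By (ii), the event $\Pi\ge7/8$ contributes at most $C\theta^{1/\rho}$ to $\mathbb E\Pi^B$. If $B\ge12L$, its complement contributes at most $(7/8)^B\le\theta^{1/\rho}$.

Suppose $B<12L$. The event $\Pi\le\rho+1/L$ contributes at most $(\rho+1/L)^{B-1}\theta\le C\rho^B\theta$. By (i), the remaining event contributes at most
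$$4(7/8)^BL^{3/2}\theta^{3/2}\le C(\rho^B\theta)^{1/4}(\theta^{1/\rho})^{3/4}\le C(\rho^B\theta+\theta^{1/\rho}).$$
The first inequality uses $7/8<\rho^{1/4}$ and $1/4+3/(4\rho)<1.44$. The spare factor $\theta^{0.06}$ absorbs $L^{3/2}$. ∎

#### A.2.3 Proof of Lemma 2

Let $\sigma_{aj}(w)$ be the probability under $P_w$ that $(a,j)\in\hat S$. The map $w\mapsto P_w$ is continuous in total variation, so $\sigma$ is continuous. By Brouwer's theorem, the map
$$w\longmapsto\big(\operatorname{proj}_\Delta(w_a-\sigma_a(w))\big)_{a\le k}$$
has a fixed point $w\in\Delta^k$. The characterization of Euclidean projection gives $\langle\sigma_a(w),w'-w_a\rangle\ge0$ for every $w'\in\Delta$. Hence $w_a$ is supported on the minimizers of $j\mapsto\sigma_{aj}(w)$.

By the budget constraint, at least $k/2$ blocks contribute at most $m\theta$ features to $S^1$ in expectation. Each such block has a feature with selection probability at most $\theta$, so $\min_j\sigma_{aj}(w)\le\phi$. All its relevant features attain this minimum. A union bound over them completes the proof. ∎

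#### A.2.4 Proof of Lemma 3

**Part (i).** Let $\eta=\kappa^{3/2}/21$. Apply Hoeffding's inequality to the sample, and then to the resample given the sample. With probability at least $1-8p^2e^{-n\eta^2/8}$, all resample averages of $x_ix_j$ and $x_iy$ are within $\eta$ of their expectations. We show that the resample is then accurate.

Let $\Gamma$ and $\hat\Gamma$ be the gradients of the population and empirical squared losses. They differ by at most $4\eta$ in sup norm on the simplex. The minimizers are interior and satisfy
$$\nu\propto e^{-\Gamma(\nu)/\kappa},\qquad\hat\nu\propto e^{-\hat\Gamma(\hat\nu)/\kappa}.$$
Put $d=\hat\nu-\nu$ and $\Sigma=\mathbb E\tilde x\tilde x^T$. Pair the logarithms of these identities with $d$, and use Pinsker's inequality:
$$\kappa\|d\|_1^2+2d^T\Sigma d\le\kappa\langle d,\log\hat\nu-\log\nu\rangle+2d^T\Sigma d\le4\eta\|d\|_1.$$
Thus $d^T\Sigma d\le2\eta^2/\kappa$. Cauchy–Schwarz gives $\|\Sigma d\|_\infty\le\eta\sqrt{2/\kappa}$, so
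$$\|\hat\Gamma(\hat\nu)-\Gamma(\nu)\|_\infty\le4\eta+2\|\Sigma d\|_\infty\le7\eta/\sqrt\kappa .$$
Consequently $|\log(\hat\nu_i/\nu_i)|\le14\eta/\kappa^{3/2}<\log2$ for every $i$.

**Part (ii).** This is Maurey's sampling argument. Set $\beta_j=\nu_j-\nu_{j+p}$, so that $|\beta_j|\le v_j$. The penalty varies by at most $\kappa\log2p=\epsilon/4$ on the simplex, so $R(\beta)\le R^*+\epsilon/4$. The vector $\tilde\beta_j=\beta_j\mathbf 1\{j\in T\}/\pi_j$ has independent coordinates and mean $\beta$. Therefore
$$\mathbb ER(T)\le\mathbb ER(\tilde\beta)\le R(\beta)+\sum_jv_j^2(1/\pi_j-1)\le R^*+\epsilon/4+1/K.\qquad∎$$

### A.3 Independent Samples, Shared Seeds and $UoI_{CUR}$

**Independent samples.** Suppose the resamples are replaced by $B_1$ independent samples. Lemma 2 applies with $\phi=\theta^{B_1}$. Taking $\theta=(2m)^{-1/B_1}$ gives the lower bound $c\epsilon^{-1}(\epsilon p)^{1-1/B_1}$.

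Conversely, select each $j$ independently with probability $\min\{1,2K\hat v_j\}^{1/B_1}$. Concavity bounds the budget by $p(2K/p)^{1/B_1}$. When all samples are accurate, features survive independently with probabilities at least $\min\{1,Kv_j\}$. Lemma 3 then gives safety under the first sample size condition of Theorem 1(c).

**Shared seeds.** Draw independent uniforms $U_1,\dots,U_p$ once, and on every resample select $j$ when $U_j\le2K\hat v_j$. The budget is at most $8/\epsilon$. Accurate resamples all select $\{j:U_j\le Kv_j\}$, so $S_\cap$ is safe under the same condition. This standard use of shared randomness shows that the independence of seeds in (A2) is needed.

**Column subset selection.** Let the rows of the data matrix be i.i.d. Gaussian, with $n\ge C\log^2p$ and $k\le p$. Measure a column set by
$$\operatorname{err}(S)=\sum_j\min_\beta\mathbb E(x_j-\beta^Tx_S)^2 .$$
Take $m=\lfloor p/k\rfloor$, and replace the hard family by $x_{aj}=w_{aj}\zeta_a+\delta\xi_{aj}$, with independent standard Gaussians $\zeta_a,\xi_{aj}$ and any remaining columns zero. This family is continuous in total variation, so the proof of Lemma 2 applies unchanged.

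The best rank-$k$ approximation has error at most $p\delta^2$. A set that misses block $a$ has error at least $\|w_a\|_2^2\ge1/m$. Choose $\theta$ as in the proof of Theorem 1(a). For any selector with budget at most $ck\min\{\rho^{-B_1},(p/k)^{1/e}\}$, there is then a distribution under which
$$\operatorname{err}(S_\cap)\ge\frac1{mp\delta^2}\times(\text{best rank-}k\text{ error})$$
and $\operatorname{err}(S_\cap)\ge1/m$, with probability at least $1/2$. Since $\delta>0$ is arbitrary, no finite approximation factor is possible.
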